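# The Exact Local Tracking Margin of an Adaptive Human Pilot Model with Reaction Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive pilot model of Tohidi and Yildiz follows its crossover reference model when the delay and the signals satisfy a Lyapunov–Krasovskii condition. This paper determines how far that condition can be relaxed for small initial errors. For any controllable, exactly matched single-input plant and any delay, we assign an index $\gamma(r)$ to each bounded command $r$. If $\gamma(r)<1$, the model tracks. If $r$ is periodic and $\gamma(r)>1$, there are an arbitrarily small change of the command and an arbitrarily small initial error for which the adapted parameters grow like $\sqrt t$ and the tracking error oscillates forever. This gives an exact variational formula for the supremum of the admissible command amplitudes. It also gives the best delay-independent constant in the original condition and, for first-order and underdamped second-order reference models, the exact small-delay asymptotics.

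## I. INTRODUCTION

Human pilots adapt to changes in the vehicle, and they act with a delay. A pilot model used in closed-loop analysis has to combine these two features, and its user needs to know in which tasks it behaves as intended. The crossover model [1] describes the loop that a trained pilot establishes. In [2], adaptation toward that loop is modeled by rules based on expert knowledge. In [3], Tohidi and Yildiz derive adaptation laws from model reference adaptive control. Their theorem gives bounded signals and asymptotic tracking when the delay is small relative to the initial conditions and the command.

The controller in [3] is of the adaptive posicast type [4], [5], in which the kernel of a predictor is adapted along with the feedback gains. The stability conditions in these works are sufficient conditions. The same is true in [6], where the pilot operates an adaptive inner loop and the pilot's parameters are projected. Global results are available for different adaptive laws [7]. For adaptive loops whose delay is not compensated, margins are estimated by local linear approximation in [8] and by sum-of-squares methods in [9], and are guaranteed by projection in [10].

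Several instability mechanisms are also known. In [11], instability is produced by unmodeled dynamics with sinusoidal inputs or disturbances. In [12], averaging gives a stability criterion for slow adaptation. In [13], decaying excitation and a disturbance produce parameter drift. Our construction borrows averaging from [12] and decaying excitation from [13]. Here, however, the plant is exactly matched, the delay is known and compensated, there is no disturbance, and the adaptation need not be slow.

In this paper, we show that one energy inequality marks the boundary of local tracking for the model of [3]. Its sufficiency is a passivity refinement of the argument in [3], [5]. The main contribution is the converse: whenever a periodic command strictly violates the inequality, tracking and parameter boundedness both fail for a nearby command and suitable small initial errors. To our knowledge, no matching converse was previously available for this controller. The results hold for every plant order and every positive delay.

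Section II describes the model, and Section III defines the index. Section IV proves the main theorem. Section V derives explicit margins and evaluates an example. Section VI gives a summary.

## II. PROBLEM STATEMENT

The combined neuromuscular and plant dynamics, and the reference model, are

$$\dot x=Ax+Bu(t-\tau),\qquad \dot x_m=A_mx_m+b\,r(t-\tau),\tag{1}$$

where $x,x_m\in\mathbb R^n$, $u\in\mathbb R$ and $\tau>0$. A *command* $r$ is a bounded continuous real function on $\mathbb R$.

**Assumption 1.** The pair $(A,B)$ is controllable and $A_m$ is Hurwitz. There are a scalar $K\ne0$ and a row vector $k$ with $b=BK$ and $A_m=A+bk$.

In the notation of [3], $b=B_m$, $K=K_r^*$ and $k=K_x^*$. Fix $Q=Q^T>0$, let $A_m^TP+PA_m=-Q$, and put $e=x-x_m$ and $y=b^TPe$. The pilot model is

$$u(t)=K_r(t)\Big(\theta_1(t)x(t)+\int_{-\tau}^0\lambda_1(t,\eta)u(t+\eta)\,d\eta+r(t)\Big),\tag{2}$$

$$\dot\theta_1^T=-x(t-\tau)y,\quad \dot\lambda_1=-u(t+\eta-\tau)y,\quad \dot K_r=\mathrm{Proj}\big(K_r,-K_r^2u(t-\tau)y\big).\tag{3}$$

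**Assumption 2.** As in [3], the projection imposes an upper bound on $|K_r|$. It is inactive when $|K_r|\le K_1$, for some $K_1>|K|$.

A *run* is a continuous solution of (1)–(3) for $t\ge0$, with $K_r\neq0$, whose initial data satisfy the plant equation and (2) on $[-\tau,0]$.

Let $H=\mathbb R^n\times\mathbb R\times L^2(-\tau,0)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. With $\Phi=K^{-1}-K_r^{-1}$, the parameter error and the regressor are

$$\begin{aligned}\psi&=\big((\theta_1-ke^{A\tau})^T,\ \Phi,\ \lambda_1-ke^{-A\eta}B\big),\\ w(t)&=\big(x(t-\tau),\ u(t-\tau),\ u(t-\tau+\cdot)\big).\end{aligned}\tag{4}$$

Put $f(t)=\langle w(t),\psi(t-\tau)\rangle$. By the variation of constants formula for $x(t+\tau)$, (2) is equivalent to

$$u(t)/K-kx(t+\tau)=r(t)+f(t+\tau).\tag{5}$$

While the projection is inactive, the errors therefore satisfy

$$\dot e=A_me+b\langle w(t),\psi(t-\tau)\rangle,\qquad \dot\psi=-w(t)y(t).\tag{6}$$

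The proof in [3] rests on the condition

$$2\tau|w(t)|^2<q,\qquad q=\lambda_{\min}(Q)/|Pb|^2.\tag{7}$$

The goal is to find the exact replacement for (7) near the ideal motion.

For a command $v$, the ideal motion is the bounded solution on $\mathbb R$ of

$$\dot x^v=A_mx^v+bv(t-\tau),\qquad u^v(t)=K\big(v(t)+kx^v(t+\tau)\big).\tag{8}$$

It satisfies the plant equation. Its regressor $w^v$ is a linear, time-invariant function of $v$ with exponentially fading memory. The *initial error* of a run with command $r$ is

$$\rho=|e(0)|+\sup_{[-\tau,0]}|\psi|+\sup_{[0,\tau]}|w-w^r|.$$

For $v=e^{st}$ with $s$ imaginary, write $w^v=\hat w(s)e^{st}$. Let $a$ and $a_m$ be the characteristic polynomials of $A$ and $A_m$. Extending the inner product bilinearly, we have, for $\psi=(\theta,\Phi,\lambda)\in H$,

$$\langle\psi,\hat w(s)\rangle=\frac{Ke^{-s\tau}}{a_m(s)}F_\psi(s),\qquad F_\psi(s)=e^{-s\tau}N_\theta(s)+a(s)\big(\Phi+\hat\lambda(s)\big),\tag{9}$$

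where $N_\theta(s)=\theta^T\mathrm{adj}(sI-A)B$ and $\hat\lambda(s)=\int_{-\tau}^0\lambda(\eta)e^{s\eta}d\eta$. By controllability, $\theta\mapsto N_\theta$ is a bijection onto the real polynomials of degree less than $n$.

## III. REFERENCE MODEL DISSIPATION AND THE COMMAND INDEX

Let $G(s)=b^TP(sI-A_m)^{-1}b$ and $\beta=b^TPb$. With $h=(j\nu I-A_m)^{-1}b$, the Lyapunov equation gives

$$d(\nu):=\mathrm{Re}\,\frac1{G(j\nu)}=\frac{h^*Qh}{2|b^TPh|^2}.\tag{10}$$

Thus $d$ is continuous and bounded, and

$$\delta:=\inf_\nu d(\nu)\ge \frac q2,\qquad \delta_\infty:=\lim_{|\nu|\to\infty}d(\nu)=\frac{b^TQb}{2\beta^2}.$$

We also need the inverse of $\dot e=A_me+bf$ in the time domain. The vector $\zeta=e-by/\beta$ satisfies $b^TP\zeta=0$ and

$$\dot\zeta=\Big(I-\frac{bb^TP}{\beta}\Big)A_m\Big(\zeta+\frac{by}\beta\Big),\qquad f=\frac{\dot y}\beta-\frac{b^TPA_m}{\beta}\Big(\zeta+\frac{by}\beta\Big).\tag{11}$$

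When $y=0$, the derivative of $\zeta^TP\zeta$ is $-\zeta^TQ\zeta$. Hence the $\zeta$-system is exponentially stable, and $1/G(s)=s/\beta+G_1(s)$ with $G_1$ proper and stable.

For real $Y\in L^2(\mathbb R)$ with Fourier transform $\hat Y$, define

$$\begin{aligned}\mathcal D(Y)&=\frac1{2\pi}\int d(\nu)|\hat Y(\nu)|^2d\nu,\\ \mathcal P_w(Y)&=\int\!\!\int_{t-\tau}^t\langle w(t),w(s)\rangle Y(t)Y(s)\,ds\,dt.\end{aligned}\tag{12}$$

The first form is the energy dissipated by the reference dynamics. The second is the energy supplied by the delay in the parameters. The *index* of a command is

$$\gamma(r)=\sup_{Y\ne0}\frac{\mathcal P_{w^r}(Y)}{\mathcal D(Y)}.\tag{13}$$

Young's inequality and Parseval's identity give

$$|\mathcal P_w(Y)|\le\tau\|w\|_\infty^2\|Y\|_2^2,\qquad \mathcal D(Y)\ge\delta\|Y\|_2^2.\tag{14}$$

The same estimate applied to differences shows that $\gamma$ is continuous in the supremum norm. Also, $\gamma(cr)=c^2\gamma(r)$.

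## IV. THE STABILITY BOUNDARY

Three lemmas are needed for the main theorem. The letter $C$ denotes constants that may change from line to line.

**Lemma 1.** *Let $w$ be continuous with $|w|\le W$ on $[0,t_1)$, where $t_1\le\infty$. Suppose that $\gamma_0<1$ and $\mathcal P_w(Y)\le\gamma_0\mathcal D(Y)$ for all $Y$ supported in this interval. Then every solution of (6) satisfies*

$$\sup_{[0,t_1)}(|e|+|\psi|)+\|y\|_{L^2(0,t_1)}\le C\rho_0,\qquad \rho_0=|e(0)|+\sup_{[-\tau,0]}|\psi|.$$

*For a given system, $C$ depends only on $W$ and $\gamma_0$. If $t_1=\infty$, then $e(t)\to0$.*

*Proof.* On $[0,\tau]$ we have $|f|\le W\rho_0$, so $|e|+|\psi|\le C\rho_0$ there. For $t\ge\tau$,

$$\frac d{dt}\frac{|\psi|^2}2=-yf+y(t)\int_{t-\tau}^t\langle w(t),w(s)\rangle y(s)\,ds.$$

Fix $t_2\in(\tau,t_1)$ and let $Y=y\mathbf 1_{[\tau,t_2]}$. By (11), on $[\tau,t_2]$ the function $f$ equals $\dot y/\beta+G_1Y$ plus an exponentially decaying term of size $O(\rho_0)$. Parseval's identity gives

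$$\int_\tau^{t_2}yf\,dt\ge\mathcal D(Y)-C\rho_0^2-C\rho_0\|Y\|_2.$$

The integral of the delay term is at most $\mathcal P_w(Y)+C\rho_0\|Y\|_2$. Hence

$$\tfrac12|\psi(t_2)|^2+(1-\gamma_0)\delta\|Y\|_2^2\le C\rho_0^2+C\rho_0\|Y\|_2.$$

This bounds $\psi$ and $\|y\|_2$, and therefore $f$, $e$ and $\dot e$. If $t_1=\infty$, Barbalat's lemma gives $y\to0$, and (11) gives $\zeta\to0$. ∎

For a finite set $\Lambda=-\Lambda\subset\mathbb R$, let $H(\Lambda)$ be the span of the real and imaginary parts of $\hat w(j\nu)$, $\nu\in\Lambda$. Let $\Pi_\Lambda$ be the orthogonal projection onto $H(\Lambda)^\perp$.

If $v\neq0$ is a real periodic trigonometric polynomial with frequency set $\Lambda$, the values of $w^v$ span $H(\Lambda)$. Consider the periodic system

$$\dot e=A_me+b\langle w^v(t),p(t-\tau)\rangle+h_1,\qquad \dot p=-w^vy+h_2,\tag{15}$$

with $X=(e,p)\in\mathbb R^n\times H(\Lambda)$. We call $v$ *hyperbolic* if the unforced system has no Floquet multiplier of modulus one. In that case the system has an exponential dichotomy [14]. In particular, each bounded, piecewise continuous $h=(h_1,h_2)$ on $\mathbb R$ produces a unique bounded solution, and there is $\alpha>0$ such that

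$$|X(t)|\le C\int e^{-\alpha|t-s|}|h(s)|\,ds.\tag{16}$$

Let $\mathcal T_vg$ be the output $y$ of this solution when $h=(bg,0)$. A function is *$T$-antiperiodic* if $g(t+T)=-g(t)$.

**Lemma 2.**

*(a) For $v$ as above, $cv$ is hyperbolic for all $c>0$ outside a discrete set.*

*(b) On the hyperbolic $T$-periodic commands, $v\mapsto\mathcal T_v$ is continuous from the supremum norm to the operator norm on continuous $T$-antiperiodic functions.*

*Proof.* (a) Let $S(c)$ be the solution operator of the unforced system for $cv$ over a period $T\ge\tau$. It acts on the Hilbert space of states $(e(t),p(t),p(t+\cdot))$ with square-integrable history. By the method of steps it is polynomial in $c$. It is compact because the final history is Lipschitz, uniformly on bounded sets.

For small $c>0$, Lemma 1 applies by (14). A Floquet solution with multiplier of modulus at least one must then have $e\equiv0$. Its $p$ is constant and orthogonal to all $w^v(t)$, so $p=0$. Thus $S(c)$ has spectral radius less than one, and $I-S(c)\otimes S(c)$ is invertible on the Hilbert tensor product.

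The analytic Fredholm theorem [15, Theorem VI.14] says that an entire family of the form identity minus compact, if invertible at one point, is invertible off a discrete set. If the real operator $S(c)$ has an eigenvalue $z$ with $|z|=1$, then $z\bar z=1$ is an eigenvalue of $S(c)\otimes S(c)$. This proves (a).

(b) For antiperiodic $g$, the bounded solution is antiperiodic by uniqueness. Let $Jh(t)=-\frac12\int_t^{t+T}h$ be the antiperiodic primitive, and put $\mathcal K_vy=\langle w^v,J(w^vy)(\cdot-\tau)\rangle$. Then $y=\mathcal T_vg$ is equivalent to

$$(I+G\mathcal K_v)y=Gg.$$

The operator $G\mathcal K_v$ is compact and norm-continuous in $v$. Hyperbolicity makes $I+G\mathcal K_v$ injective, hence invertible. Continuity of inversion proves (b). ∎

The next lemma uses the adapted kernel $\lambda_1$. It shows that additional frequencies can excite, in the limit, every parameter direction except one. Its proof uses the classical generating-function method for systems of exponentials [16].

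**Lemma 3.** *Let $\Lambda_0\ni0$ and $\Lambda_1$ be disjoint, finite, symmetric subsets of $\mathbb R$. There are a unit vector $\psi^\circ\in H$ and finite symmetric sets $\Lambda^N\supset\Lambda_0$ such that:*

1. *$\langle\psi^\circ,\hat w(j\nu)\rangle\ne0$ for all $\nu\in\Lambda_1$;*
2. *$\Pi_{\Lambda^N}$ converges strongly to $\Pi^\circ=\langle\psi^\circ,\cdot\rangle\psi^\circ$.*

*The points of $\Lambda^N\setminus\Lambda_0$ can be taken from any prescribed dense symmetric subset of $\mathbb R$.*

*Proof.* Let $E(s)=1+(-1)^ne^{-s\tau}$. Its zeros are simple and imaginary, and the corresponding functions $e^{s\eta}$ form an orthogonal basis of $L^2(-\tau,0)$.

Choose $L$ larger than the moduli of the eigenvalues of $A$ and of the points of $\Lambda_0\cup\Lambda_1$. Let $\Sigma$ be the set of zeros of $E$ with $|s|>L$. Let $E_0$ be the monic real polynomial whose roots are the other zeros. Its degree $m$ has the same parity as $n$. Increasing $L$, we may assume $m\ge\#\Lambda_0$.

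Consider $\mathcal E=\{\psi\in H:F_\psi=0\text{ on }\Sigma\}$. Membership means that

$$\Phi+\hat\lambda(s)=-e^{-s\tau}N_\theta(s)/a(s),\qquad s\in\Sigma.$$

The right side is square summable over $\Sigma$, and so are the Fourier coefficients $\hat\lambda(s)$. Thus $\Phi=0$. The vector $\theta$ and the $m$ remaining real Fourier coordinates of $\lambda$ are free, and they determine $\psi$. Hence $\dim\mathcal E=n+m$.

For $\psi\in\mathcal E$, the function $p_\psi=E_0F_\psi/E$ is entire and real on $\mathbb R$. On large circles centered at zero and passing midway between zeros of $E$, we have $|E(s)|\ge C^{-1}\max(1,|e^{-s\tau}|)$. Moreover,

$$\hat\lambda(s)=o(1)\max(1,|e^{-s\tau}|)\qquad(|s|\to\infty).$$

This follows by integration by parts for smooth $\lambda$, and by density in general. Consequently $p_\psi=o(|s|^{n+m})$ on these circles, so $p_\psi$ is a polynomial of degree at most $n+m-1$.

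If $p_\psi=0$, then $N_\theta/a=-e^{s\tau}\hat\lambda$ is entire. This forces $N_\theta=0$, and then $\psi=0$. By the dimension count, $\psi\mapsto p_\psi$ is a bijection from $\mathcal E$ onto the real polynomials of degree at most $n+m-1$.

Both $n+m-1$ and $\#\Lambda_0$ are odd. We can therefore extend $\Lambda_0$ to a symmetric set $Z\subset(-L,L)\setminus\Lambda_1$ with $n+m-1$ points. The function $E/E_0$ vanishes only on $\Sigma$. Hence $F_\psi$ vanishes on $\Sigma\cup jZ$ exactly when $\psi\in\mathcal E$ and $p_\psi$ is a multiple of $\prod_{\nu\in Z}(s-j\nu)$.

These vectors form a line. A unit vector $\psi^\circ$ on it satisfies property 1 by (9). Exhaust $Z\cup\{\nu:j\nu\in\Sigma\}$ by increasing finite symmetric sets $\Lambda^N\supset Z$. The spaces $H(\Lambda^N)^\perp$ decrease to that line, which gives property 2.

For the last assertion, note that finitely many vectors $\hat w(j\nu)$ with distinct frequencies are linearly independent. Indeed, in a vanishing linear combination, the $L^2$ component forces all coefficients with $a(j\nu)\ne0$ to vanish. At most $n$ frequencies remain, and the polynomials $N_\theta$ separate them. Thus $\Pi_\Lambda$ depends continuously, in norm, on the distinct points of $\Lambda$. Move the points of $\Lambda^N\setminus\Lambda_0$ symmetrically into the dense set, changing the projection by less than $1/N$. ∎

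**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\tau>0$.*

*(i) For $R>0$ and $\gamma_0<1$ there are $\bar\rho,C>0$ with the following property. If $\|r\|_\infty\le R$ and $\gamma(r)\le\gamma_0$, then every run with initial error $\rho\le\bar\rho$ has bounded signals, satisfies $|e|+|\psi|\le C\rho$, and has $e(t)\to0$.*

*(ii) Let $r$ be periodic, possibly constant, with $\gamma(r)>1$, and let $\sigma>0$. There are a command $\tilde r$ with $\|\tilde r-r\|_\infty<\sigma$ and a run with command $\tilde r$ and initial error less than $\sigma$ such that*

$$\psi(t)=\sqrt t\,\psi_\infty+O(1),\qquad e(t)=e_\infty(t)+O(t^{-1/2}).\tag{17}$$

*Here $\psi_\infty\ne0$, and $e_\infty$ is periodic and not identically zero. Along this run the projection is never active, and $\sup_{t\geq0}|w-w^r|<\sigma$.*

*Proof of (i).* Take $\kappa>0$ so small that the projection is inactive when $|\psi|\le\kappa$. Suppose that $|\psi|\le\kappa$ on $[-\tau,t_1]$, and put $\Delta=\sup_{[0,t_1+\tau]}|w-w^r|$. Then $|f|\le\kappa(C+\Delta)$ on $[0,t_1+\tau]$. By (5) and (8), $\bar x=x-x^r$ satisfies

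$$\dot{\bar x}=A_m\bar x+bf,\qquad u(t)-u^r(t)=K\big(f(t+\tau)+k\bar x(t+\tau)\big).$$

It follows that $\Delta\le C(\rho+\kappa+\kappa\Delta)$, so $\Delta\le C(\rho+\kappa)$ for small $\kappa$.

For small $\kappa$ and $\rho$, Lemma 1 therefore applies with $(1+\gamma_0)/2$ in place of $\gamma_0$. It gives $|\psi|\le C\rho$, which is less than $\kappa$ when $\bar\rho$ is small. The solution can be continued as long as $\psi$ stays small, because on each step of length $\tau$ equation (2) is a linear Volterra equation for $u$. By continuity the bound holds for all time, and Lemma 1 finishes the proof.

*Proof of (ii).* We construct a command $v$ near $r$ and a growing solution of the linear system (6) with $w=w^v$. We then recover $\tilde r$ from (5). There are five steps.

**Step 1.** *A periodic forcing that extracts energy from the loop is found.*

By uniform approximation, continuity of $\gamma$ and Lemma 2(a), there is a hyperbolic trigonometric polynomial $v_0$, with the period of $r$ and arbitrarily close to $r$, such that $\gamma(v_0)>1$. Write $w_0=w^{v_0}$. By density, choose a smooth, compactly supported $Y_0$ with $\mathcal P_{w_0}(Y_0)>\mathcal D(Y_0)$.

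Let $T$ be a large multiple of the period, and put $Y(t)=\sum_l(-1)^lY_0(t-lT)$. Write $\operatorname{av}$ for the time average. Once the supports of the summands are more than $\tau$ apart,

$$T\operatorname{av}\Big[Y(t)\int_{t-\tau}^t\langle w_0(t),w_0(s)\rangle Y(s)\,ds\Big]=\mathcal P_{w_0}(Y_0).$$

With $\nu_l=(2l+1)\pi/T$, we also have

$$T\operatorname{av}[Y\,G^{-1}Y]=\frac1T\sum_ld(\nu_l)|\hat Y_0(\nu_l)|^2\longrightarrow\mathcal D(Y_0)\qquad(T\to\infty).$$

Fix $T$ so that the first average exceeds the second. Replace $Y$ by a Fourier partial sum for which this remains true.

Define the $T$-antiperiodic trigonometric polynomials

$$p=-J(w_0Y),\qquad g=G^{-1}Y-\langle w_0,p(\cdot-\tau)\rangle.$$

Then $Y=\mathcal T_{v_0}g$. We have $p(t-\tau)=p(t)+\int_{t-\tau}^tw_0Y$ and $\operatorname{av}[Y\langle w_0,p\rangle]=-\operatorname{av}\langle\dot p,p\rangle=0$. Hence $\operatorname{av}[gY]$ is the second average above minus the first, which is negative. After scaling $Y$,

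$$\operatorname{av}[g\,\mathcal T_{v_0}g]=-1.\tag{18}$$

**Step 2.** *One parameter direction is made to supply this forcing.*

Apply Lemma 3 with $\Lambda_0$ consisting of zero and the frequencies of $v_0$, and with $\Lambda_1$ the frequencies of $g$. These are even and odd multiples of $\pi/T$, respectively, so the sets are disjoint. Use the dense set $\{2\pi i/(lT):i\in\mathbb Z,\ l\text{ odd}\}$.

If $g=\sum g_\nu e^{j\nu t}$, put

$$v_1(t)=\sum_{\nu\in\Lambda_1}\frac{g_\nu e^{j\nu t}}{\langle\psi^\circ,\hat w(j\nu)\rangle},\qquad w_1=w^{v_1}.$$

Then $v_1$ is real and $\langle\psi^\circ,w_1\rangle=g$. Consequently $\Pi_{\Lambda^N}w_1\to g\psi^\circ$ uniformly in time.

For hyperbolic $v$, define a finite-rank operator on $H$ by

$$\mathcal M(\Lambda,v)\xi=-\operatorname{av}\big[\Pi_\Lambda w_1\ \mathcal T_v\langle\Pi_\Lambda w_1,\xi\rangle\big].\tag{19}$$

By (18), $\mathcal M(\Lambda^N,v_0)\to\Pi^\circ$ in norm. Fix $\Lambda=\Lambda^N$ for which the distance is less than $1/8$. Replace $T$ by an odd multiple so that $\Lambda\subset(2\pi/T)\mathbb Z$. The function $w_1$ is still $T$-antiperiodic.

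Now set

$$v_b=c_1\Big(v_0+c_2\sum_{\nu\in\Lambda}\cos\nu t\Big),$$

with $c_2>0$ small and $c_1$ close to one. Its frequency set is exactly $\Lambda$. By Lemma 2, we can make $v_b$ hyperbolic and arbitrarily close to $v_0$, with

$$\|\mathcal M-\Pi^\circ\|<1/4,\qquad \mathcal M:=\mathcal M(\Lambda,v_b).$$

Since $\Pi^\circ$ is an orthogonal projection of rank one, the spectrum of $\mathcal M$ lies in the discs of radius $1/4$ about $0$ and $1$. The second disc contains exactly one eigenvalue $\mu$, and it is simple. It is real because $\mathcal M$ is real.

Thus $\mathcal M\xi=\mu\xi$ for some $\mu>3/4$ and some nonzero $\xi\in H(\Lambda)^\perp$. Moreover, $l\mu I+\mathcal M$ is invertible on $H(\Lambda)^\perp$ for every $l\ge1$. From now on, write $\Pi=\Pi_\Lambda$ and $w_b=w^{v_b}$.

**Step 3.** *A growing formal solution is constructed.*

Let $\varepsilon(t)=(2\mu t)^{-1/2}$, so that $\frac d{dt}\varepsilon^l=-l\mu\varepsilon^{l+2}$. Put

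$$v(t)=v_b(t)+\varepsilon(\max\{t,t_*\})\,v_1(t),$$

with $t_*$ fixed and so large that $v$ is as close to $v_b$ as desired. As $t\to\infty$, there is an asymptotic expansion to all orders,

$$\tilde w:=w^v-w_b\sim\varepsilon w_1+\varepsilon^3w_3+\varepsilon^5w_5+\cdots,\tag{20}$$

with continuous $T$-antiperiodic coefficients. To obtain it, insert the Taylor expansion of

$$\varepsilon(t-s)=\varepsilon(t)\big(1-2\mu s\,\varepsilon(t)^2\big)^{-1/2},\qquad 0\le s\le t/2,$$

into the convolution formulas for (8). Their kernels decay exponentially, so the Taylor remainders are integrable and the part $s>t/2$ is exponentially small. In the same way, $\varepsilon(t-\tau)^l$ expands in the powers $\varepsilon^l,\varepsilon^{l+2},\ldots$.

Split $\psi=p+\vartheta$ with $\vartheta=\Pi\psi$, and let $X=(e,p)$. Abbreviate (15) for the command $v_b$ as $\mathcal LX=h$. Then (6), with $w=w^v$, reads

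$$\mathcal LX=\big(b\langle\tilde w(t),\psi(t-\tau)\rangle,\ -(I-\Pi)\tilde wy\big),\qquad \dot\vartheta=-\Pi\tilde wy.\tag{21}$$

We look for series

$$X\sim\sum_{l\ge0}\varepsilon^lX_l(t),\qquad \vartheta\sim\sum_{l\ge-1}\varepsilon^l\vartheta_l(t),\qquad \vartheta_{-1}=\xi.$$

The coefficients are to be $T$-antiperiodic for even $l$ and $T$-periodic for odd $l$. Coefficients outside the indicated ranges are zero, and $y_l$ denotes the output of $X_l$. Comparing powers in (21) gives, for $l\ge0$,

$$\begin{aligned}\mathcal LX_l&=\big(b\langle w_1(t),\vartheta_{l-1}(t-\tau)\rangle,0\big)+U_l,\\ \dot\vartheta_l&=(l-2)\mu\vartheta_{l-2}-\Pi w_1y_{l-1}+V_l.\end{aligned}\tag{22}$$

Here $U_l$ is linear in the $X_i$ with $i\le l-1$ and the $\vartheta_i$ with $i\le l-3$. The term $V_l$ is linear in the $X_i$ with $i\le l-3$. By (20), both right sides have the parity required at order $l$.

The first equation in (22) has a unique bounded solution, which inherits that parity. For even $l$, the second has a unique antiperiodic solution. For odd $l$, it has a periodic solution, unique up to a constant, provided that its right side has zero mean.

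At $l=1$ we have $y_0=\mathcal T_{v_b}\langle w_1,\xi\rangle$, so the mean is $-\mu\xi+\mathcal M\xi=0$.

For odd $l\ge3$, add a constant $c\in H(\Lambda)^\perp$ to $\vartheta_{l-2}$. This leaves $X_{l-2}$ and $\vartheta_{l-1}$ unchanged and adds $\mathcal T_{v_b}\langle w_1,c\rangle$ to $y_{l-1}$. The mean therefore changes by $((l-2)\mu I+\mathcal M)c$. By Step 2, one choice of $c$ makes it zero. This determines all the coefficients.

**Step 4.** *The formal solution is corrected to an exact one.*

For any $m\ge1$, a sufficiently long truncation satisfies (21) with a residual $O(t^{-m-1})$. The correction, again written $(X,\vartheta)$, must satisfy (21) with the negative of this residual added. We seek it among continuous functions on $[t_0-\tau,\infty)$ with finite norms

$$\|X\|_*=\sup t^{m+1/2}|X(t)|,\qquad \|\vartheta\|_*=\sup t^m|\vartheta(t)|.$$

Define an affine map $(X,\vartheta)\mapsto(X^+,\vartheta^+)$ as follows. Set the right side of the first equation to zero for $t<t_0$, and let $X^+$ be the bounded solution. Obtain $\vartheta^+$ by integrating the second equation from infinity.

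We have $|\tilde w|\le Ct^{-1/2}$. For $s\ge t_0$, we also have $(t/s)^{m+1/2}\le\exp\big((m+\frac12)|t-s|/t_0\big)$. By (16), the linear part of the map therefore satisfies

$$\|X^+\|_*\le C_0\big(t_0^{-1/2}\|X\|_*+\|\vartheta\|_*\big),\qquad \|\vartheta^+\|_*\le\frac{C_0}m\|X\|_*.\tag{23}$$

The constant $C_0$ is independent of $m$, provided that $t_0$ is large enough in terms of $m$.

Choose $m\ge8C_0^2$, then the truncation, and then a sufficiently large $t_0\ge16C_0^2$ that is a multiple of $T$. The map contracts the norm $\|X\|_*+2C_0\|\vartheta\|_*$ by a factor $1/2$. Adding its fixed point to the truncation gives a solution of (6) on $[t_0,\infty)$, with $w=w^v$, such that

$$\psi(t)=\sqrt{2\mu t}\,\xi+O(1),\qquad e(t)=e_0(t)+O(t^{-1/2}).$$

The antiperiodic function $e_0$ is nonzero, since $-\operatorname{av}[\Pi w_1y_0]=\mu\xi\ne0$. Finally,

$$f=\langle w_b,p(t-\tau)\rangle+\langle\tilde w,\psi(t-\tau)\rangle$$

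is bounded.

**Step 5.** *This solution is realized by the nonlinear pilot model.*

Multiply $(e,\psi)$ by a small constant $c\ne0$. Choose its sign so that $cK\Phi_\xi\le0$, where $\Phi_\xi$ is the middle component of $\xi$. Then $K\Phi(t)\le C|c|$ for all $t\ge t_0-\tau$. Hence

$$K_r=\frac K{1-K\Phi}$$

is well defined, nonzero and satisfies $|K_r|\le K_1$. The projection is never active.

Define $\theta_1$ and $\lambda_1$ by (4), and set

$$x=x^v,\quad u=u^v,\quad x_m=x-e,\quad \tilde r(t)=v(t)-f(\max\{t+\tau,t_0\}).$$

The plant equation holds by (8). Equation (5), and hence (2), holds with command $\tilde r$ for $t\ge t_0-\tau$. For $t\ge t_0$, (6) gives the adaptive laws and

$$\dot x_m=A_mx_m+b\big(v(t-\tau)-f(t)\big)=A_mx_m+b\tilde r(t-\tau).$$

Shifting $t_0$ to zero leaves $r$ unchanged and produces a run satisfying (17). Its initial error and $\|\tilde r-v\|_\infty$ are $O(|c|)$. Since $v$ can be taken arbitrarily close to $r$, and $c$ is chosen last, all the bounds involving $\sigma$ hold. ∎

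**Remark 1.** In part (ii), $x$ and $u$ remain bounded. The unbounded quantity is the adapted vector $(\theta_1,K_r^{-1},\lambda_1)$, and the persistent tracking error is small when $\sigma$ is small. The theorem asserts the existence of such a run and does not say that it is typical. The case $\gamma(r)=1$ is not decided. Part (ii) does not cover implementations that replace the kernel by finitely many weights, or that project all the parameters as in [6].

## V. EXPLICIT MARGINS

Assumptions 1 and 2 remain in force.

### A. The admissible command amplitudes

Call $R$ *admissible* if there is $\bar\rho>0$ such that every run with $\|r\|_\infty\le R$ and initial error at most $\bar\rho$ has bounded signals and $e\to0$. Let $R^*(\tau)$ be the supremum of the admissible amplitudes.

**Corollary 1.** *For every $\tau>0$,*

$$R^*(\tau)=\Gamma(\tau)^{-1/2},\qquad \Gamma(\tau)=\sup_{\|r\|_\infty\le1}\gamma(r).$$

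*Proof.* If $R^2\Gamma<1$, apply Theorem 1(i). If $R^2\Gamma>1$, there are a command $r$ with $\|r\|_\infty<R$ and a compactly supported $Y$ with $\mathcal P_{w^r}(Y)>\mathcal D(Y)$. By fading memory, this inequality persists for a periodic command with the same bound that agrees with $r$ on a sufficiently long interval. Apply Theorem 1(ii) to that command, with $\sigma$ arbitrarily small. ∎

### B. The best constant in the Lyapunov–Krasovskii condition

For a constant command $r\equiv R$, both forms in (12) are Fourier multipliers. Therefore

$$\gamma(r)=R^2|\hat w(0)|^2\sup_\nu\frac{\sin\nu\tau}{\nu\,d(\nu)}.\tag{24}$$

In particular, $R^*(\tau)$ is finite for every positive delay.

**Corollary 2.** *If $2\tau\sup|w|^2<2\delta$, the solutions of (6) are bounded and $e\to0$. For every $q'>2\delta$ and all sufficiently small $\tau$, there are runs with arbitrarily small initial error that satisfy both $2\tau\sup|w|^2<q'$ and (17). If $n=1$, then $2\delta=q$, and such runs exist for every $\tau>0$.*

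*Proof.* The first assertion follows from Lemma 1 and (14). For the second, choose $\nu$ with $2d(\nu)<q'$. For small $\tau$ we can choose $R$ so that

$$d(\nu)\frac{\nu\tau}{\sin\nu\tau}<\tau R^2|\hat w(0)|^2<\frac{q'}2.$$

Now use (24) and Theorem 1(ii). If $n=1$, (10) gives $d\equiv q/2$, and the choice $\nu=0$ works for every $\tau$. ∎

Thus $2\delta$ is the largest delay-independent constant that can replace $q$ in (7).

### C. Small delays

Keep $A,B,A_m,b,Q$ fixed. For a command $r$, let $z$ be the bounded solution of $\dot z=A_mz+br$. Define the delay-free peak gain $M$ by

$$m_r(t)^2=|z(t)|^2+K^2\big(r(t)+kz(t)\big)^2,\qquad M=\sup_{\|r\|_\infty\le1}m_r(0).$$

**Corollary 3.** *For every order $n$,*

$$\frac\delta{M^2}\le\liminf_{\tau\to0}\tau R^*(\tau)^2\le\limsup_{\tau\to0}\tau R^*(\tau)^2\le\frac{\delta_\infty}{M^2}.$$

*If $n=1$, or if $n=2$ and $A_m$ has nonreal eigenvalues, then for every $Q>0$,*

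$$\lim_{\tau\to0}\tau R^*(\tau)^2=\frac{b^TQb}{2(b^TPb)^2M^2}.\tag{25}$$

*Proof.* We have $w^r(t+\tau)=(z(t-\tau),u^r(t),u^r(t+\cdot))$ and $u^r=K(r+kz)$. For $\|r\|_\infty\le1$, the functions $z$ are uniformly bounded and uniformly Lipschitz. Hence $|w^r|^2\le M^2+O(\tau)$, and (14) gives the lower bound.

For the upper bound, fix such an $r$ and a continuous, compactly supported $Y$ with $\|Y\|_2=1$. As $\tau\to0$,

$$\tau^{-1}\mathcal P_{w^r}\big(Y(\cdot-\tau)\big)\to\int m_r^2Y^2dt.$$

Thus $\liminf\Gamma(\tau)/\tau\ge\int m_r^2Y^2dt\,/\,\mathcal D(Y)$. Replace $Y$ by $h^{-1/2}Y(t/h)$ and let $h\to0$. The numerator tends to $m_r(0)^2$, and the denominator tends to $\delta_\infty$. Taking the supremum over $r$ proves the bound.

For $n=1$, $d$ is constant. For $n=2$, the stability of (11) gives $G(s)=\beta(s+z_0)/a_m(s)$ with $z_0>0$. Polynomial division yields

$$d(\nu)=\delta_\infty+\frac{z_0\,a_m(-z_0)}{\beta(z_0^2+\nu^2)}.$$

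If the roots of $a_m$ are nonreal, then $a_m(-z_0)>0$, so $\delta=\delta_\infty$. ∎

In (25), the margin is set by the peak of the regressor, even when no command can sustain that peak.

### D. An example with the crossover poles

The main experiment in [3] uses $\tau=0.3$, neuromuscular dynamics $(s+3)/(s+2)$, the plant $4/(s+1)$, and

$$a_m(s)=s^2+a_1s+\nu_0^2,\qquad a_1=0.6834,\quad \nu_0^2=24.72.$$

The realization and $Q$ are not reported there, so the following calculation is an illustration and not a reanalysis of that experiment. Take

$$A=\begin{bmatrix}-2&0\\4&-1\end{bmatrix},\qquad B=\begin{bmatrix}1\\4\end{bmatrix},\qquad Q=I.$$

Choose $K=2.06$, which gives unit static gain to the plant output, and choose $k$ to place the poles at the roots of $a_m$. Since $\mathrm{adj}(sI-A)B=(s+1,\,4s+12)^T$,

$$\beta=K^2\,\frac{17+145/\nu_0^2}{2a_1}\approx70.99,\qquad \delta=\frac{17K^2}{2\beta^2}>0.0071,\qquad |\hat w(0)|^2=\frac{150.2}{144}.$$

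By (14), every constant command of magnitude at most $0.15$ has $\gamma<1$.

Now let $r=R\cos\nu_0t$. Use the test functions $\chi(t/L)\cos(\nu_0t+\varphi)$, where $\chi$ is smooth and compactly supported. Average the inequality $\mathcal P_{w^r}\le\gamma(r)\mathcal D$ over $\varphi$, divide by $L$, and let $L\to\infty$. This gives

$$\gamma(r)\ge\frac{R^2|\hat w(j\nu_0)|^2}{2d(\nu_0)}\int_0^\tau\cos^2(\nu_0s)\,ds.$$

The integral exceeds $0.157$, and

$$d(\nu_0)=\frac{a_1\nu_0^2}{\beta(z_0^2+\nu_0^2)}\le\frac{a_1}\beta<0.0097,$$

$$|\hat w(j\nu_0)|^2=K^2\,\frac{145+17\nu_0^2+1.3(1+\nu_0^2)(4+\nu_0^2)}{a_1^2\nu_0^2}>560.$$

Hence $\gamma(r)>1$ at $R=0.015$. The model tracks a constant command of size $0.15$ from all sufficiently small initial errors, yet it has failing runs arbitrarily near a sinusoid one tenth as large. Rescaling $Q$ rescales both amplitudes by the same factor.

## VI. SUMMARY

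For the exactly matched adaptive pilot model of [3], local tracking is governed by the ratio of the energy supplied by the delay to the energy dissipated by the reference dynamics. Below one, tracking holds for small initial errors. Above one, every periodic command has arbitrarily small perturbations that admit parameter drift and a persistent oscillation. This determines the supremum of the admissible command amplitudes at every delay, and the best delay-independent constant in the original stability condition. The corresponding boundary for large initial errors remains open.
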